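# Restarts Accelerate a Nonlinear Conjugate Gradient Method: Nearly Optimal Gradient Complexity on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restarted PRP-type conjugate gradient method is proposed and analysed under the stopping test $\|g_k\|\le\varepsilon$. Let $T=L\Delta/\varepsilon^2$, where $L$ is a Lipschitz constant of the gradient and $\Delta$ is the initial function gap. On strictly convex quadratics of arbitrary dimension, with exact line search, the classical conjugate gradient methods need order $T$ iterations in the worst case, as steepest descent does. We show that this remains true under every restart test that is invariant under rotation and scaling and uses only the current cycle. In the same setting, the proposed method differs from linear conjugate gradients only by its restarts, and it needs $O(\sqrt{T\log T})$ iterations. No method that stays in the span of its gradients can improve on order $\sqrt T$. With the Wolfe line search, the proposed method needs $O(T\log T)$ iterations on nonconvex functions with Lipschitz gradient. A variant with extra steepest descent steps and a modified line search needs $O(\sqrt T)$ line searches on convex functions with Lipschitz gradient.

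## 1. Introduction

Conjugate gradient methods are widely used for large smooth problems because they store only a few vectors. We study them for

$$\min_{x\in R^n} f(x),\tag{1.1}$$

where $f$ is bounded below and its gradient $g$ has Lipschitz constant $L$. Writing $g_k=g(x_k)$, they take the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{1.2}$$

Setting $\beta_k=0$ is called a restart. The Polak-Ribière-Polyak (PRP) parameter [1, 2] and its modification VPRP by Yu, Zhao, and Wei [3] are

$$\beta_k^{\rm PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},\qquad 
\beta_k^{\rm VPRP}=\frac{\max\{0,\|g_k\|^2-|g_k^Tg_{k-1}|\}}{\nu|g_k^Td_{k-1}|+\|g_{k-1}\|^2},\quad \nu>1.\tag{1.3}$$

On a strictly convex quadratic with exact line search, both give the linear conjugate gradient (CG) method of Hestenes and Stiefel [4]. So do CG-DESCENT [5] and DL$^+$ [6]. Since linear CG minimizes $f$ over a Krylov space, a restart can only lose in function value. Restart tests such as Powell's [7] are therefore designed not to fire in this case.

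Liu, Zou, and Song [8] made the opposite choice. Their MPRP method has the numerator of VPRP, but restarts whenever $|g_k^Tg_{k-1}|<m\|g_k\|^2$, where $0<m<1$. With exact line search it restarts at every step and becomes steepest descent. Nevertheless, on the nearly quadratic boundary value problem BV with $n=400$, their tables report 226 iterations for MPRP, against 3837, 4509, and 5624 for VPRP, CG-DESCENT, and DL$^+$. As is customary, these runs were stopped when $\|g_k\|\le\varepsilon$. This raises a question: *under the gradient test, can restarts make conjugate gradients faster, and by how much?*

To state the answer, let $f^*=\inf f$ and $\Delta=f(x_1)-f^*$. For a strictly convex quadratic with minimizer $x^*$, let $R=\|x_1-x^*\|$. Put

$$T=L\Delta/\varepsilon^2,\qquad K=LR/\varepsilon.\tag{1.4}$$

Unrestarted CG is known to be inefficient under the gradient test. Its best residual after $k$ steps can exceed the minimal residual by the factor $\sqrt{k+1}$; see Cullum and Greenbaum [9] and Chen and Meurant [10]. Ding, Jin, Yang, and Zhou [11, Proposition 4.1] give a quadratic on which CG and BFGS need order $T$ iterations.

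The optimal order on convex problems is $\sqrt T$ [12, 13]. On quadratics it is attained by MINRES and by residual smoothing [14], which use the linearity of $g$ to form different iterates. On smooth convex functions, optimal gradient complexity is attained by the optimized method of Kim and Fessler [15] and by the regularization method of Lan, Ouyang, and Zhang [16]. Among conjugate gradient methods, restarts have been used to secure nonconvex complexity bounds [17], and switching to Nesterov's method has been used to secure optimal bounds on function values [18]. We know of no earlier bound of smaller order than $T$ for (1.2) with exact line search, even on quadratics.

We show that restarts alone close almost the whole gap. On strictly convex quadratics, with exact line search and exact arithmetic, the dimension-free worst-case iteration counts are as follows.

| Method | In terms of $T$ | In terms of $K$ |
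|---|---|---|
| CG with any local restart test, or none (Theorem 5.1) | $\Theta(T)$ | $\Omega(K^{2/3})$ |
| Proposed method (Theorem 3.5) | $O(\sqrt{T\log T})$ | $O(\sqrt{K\log K})$ |
| Any method in the span of its gradients | $\Omega(\sqrt T)$ | $\Omega(\sqrt K)$ |

The proposed method does not use $L$, $\Delta$, or $R$. It restarts when the slope along the normalized search direction falls below a threshold. This test is essentially the reset in Wolfe's conjugate subgradient method [19]. The new ingredients are a rule that *raises* the threshold and a spectral potential that controls the effect of each cycle. The division into stages resembles the increasing regularization of [16, 20], but our objective function is never changed.

The method and its descent properties are given in Section 2, and its convergence and complexity in Section 3. Section 4 treats nonquadratic convex functions. Section 5 proves the lower bounds and compares the methods, and Section 6 concludes.

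## 2. Restarted PRP Method

For integers $1\le i\le J$, define

$$\kappa_{J,i}^2=2^{\,i-J}\,\frac{2i}{2i+1}\,\varepsilon^2,\qquad r_i=36\,i^4\,2^{2^{i-1}}.\tag{2.1}$$

The positive numbers $\kappa_{J,i}$ satisfy $\tfrac43 2^{-J}\varepsilon^2\le\kappa_{J,i}^2<\varepsilon^2$.

### 2.1. Restarted PRP (RPRP) Method

*Step 1.* Choose $x_1$, $\varepsilon>0$, and $\nu>1$. Stop if $\|g_1\|\le\varepsilon$. Otherwise put $d_1=-g_1$, $k=J=i=1$, and $f_c=f_s=f(x_1)$.

*Step 2.* Find $\alpha_k>0$ by a line search and put $x_{k+1}=x_k+\alpha_kd_k$. Stop if $\|g_{k+1}\|\le\varepsilon$.

*Step 3.* Put $\tilde d=-g_{k+1}+\beta^{\rm VPRP}_{k+1}d_k$. If

$$-g_{k+1}^T\tilde d\ge\kappa_{J,i}\|\tilde d\|,\tag{2.2}$$

put $d_{k+1}=\tilde d$ and go to Step 5.

*Step 4 (restart).* Put $d_{k+1}=-g_{k+1}$, $D=f_c-f(x_{k+1})$, and $F=f_s-f(x_{k+1})$. Then reset $f_c=f(x_{k+1})$. If $r_iD\le F$, also reset $f_s=f(x_{k+1})$ and replace $(J,i)$ by $(J,i+1)$ when $i<J$, or by $(J+1,1)$ when $i=J$.

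*Step 5.* Increase $k$ by one and return to Step 2.

The iterations from the start, or from one visit to Step 4, up to the next visit form a *cycle*. The cycles with the same $(J,i)$ form a *stage*, and the stages with the same $J$ form a *pass*. Thus a stage ends when its latest cycle has contributed at most the fraction $1/r_i$ of the stage's decrease. A cycle, stage, or pass is *completed* if it ends in Step 4. The last one of a run is cut off in Step 2.

Besides the exact line search, we use the Wolfe conditions with $0<\delta<\sigma<1$:

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k.\tag{2.3}$$

**Theorem 2.1.** *With any line search, each direction used in stage $(J,i)$ satisfies*

$$g_k^Td_k\le-(1-1/\nu)\|g_k\|^2,\qquad -g_k^Td_k\ge\kappa_{J,i}\|d_k\|.\tag{2.4}$$

*Proof.* If $d_k=-g_k$, both inequalities hold because $\|g_k\|>\varepsilon>\kappa_{J,i}$. Otherwise the second is (2.2). The first follows, as in [3], from $\beta_k^{\rm VPRP}|g_k^Td_{k-1}|\le\|g_k\|^2/\nu$. □

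## 3. Global Convergence and Complexity of the Restarted PRP Method

**Assumption H.** The function $f$ is bounded below, and $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in R^n$.

Under this assumption, the second condition in (2.3) gives $\alpha_k\ge(1-\sigma)|g_k^Td_k|/(L\|d_k\|^2)$. The first then gives the standard estimate

$$f(x_k)-f(x_{k+1})\ge\frac{c_0}{L}\,\frac{(g_k^Td_k)^2}{\|d_k\|^2},\qquad c_0=\delta(1-\sigma).\tag{3.1}$$

**Theorem 3.1.** *Under Assumption H, the RPRP method with the Wolfe line search stops within $3(T/c_0)\log_2(2+T/c_0)$ iterations.*

*Proof.* Put $\Lambda=\log_2(2+T/c_0)$. Each cycle begins with a steepest descent step, so its decrease is at least $c_0\varepsilon^2/L$. If pass $J$ is completed, the test $r_JD\le F\le\Delta$ gives $2^{2^{J-1}}\le T/c_0$.

Hence every pass that is entered has $2^J\le4\Lambda$, and every threshold used has $\kappa_{J,i}^2\ge\varepsilon^2/(3\Lambda)$. By (2.4) and (3.1), each iteration decreases $f$ by at least $c_0\varepsilon^2/(3\Lambda L)$. □

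The rest of this section uses the following setting.

**Assumption Q.** We have $f(x)=\frac12x^TAx-b^Tx$, where $A$ is symmetric positive definite and $\|A\|\le L$. The line search is exact.

Exact steps satisfy (2.3) with $\delta\le1/2$, so the run is finite. Each cycle is a run $z_0,z_1,\dots$ of linear CG. Write

$$G_j=\|g(z_j)\|,\qquad S_j=\sum_{l=0}^jG_l^{-2}.$$

We use the following classical facts [4, 21].

* The gradients $g(z_j)$ are mutually orthogonal, and $z_j$ minimizes $f$ on $z_0+\operatorname{span}\{g(z_0),\dots,g(z_{j-1})\}$.
* The direction at $z_j$ is $-G_j^2\sum_{l\le j}G_l^{-2}g(z_l)$. If its stepsize is $\alpha_j$, the step decreases $f$ by $\alpha_jG_j^2/2$.
* We have $g(z_j)=P_j(A)g(z_0)$, where $P_j$ has degree $j$, $P_j(0)=1$, and all zeros of $P_j$ are real and positive.
* We have $\|z_j-x^*\|\le\|z_0-x^*\|$ and $f(z_j)-f^*\le L\|z_0-x^*\|^2/(2(2j+1)^2)$.

By the first two facts, the slope along the normalized direction at $z_j$ is $-S_j^{-1/2}$. A cycle with threshold $\kappa$ therefore continues exactly as long as $S_j\le\kappa^{-2}$.

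For $t\ge0$ and $\eta>0$, define

$$h_t(\lambda)=\min\{t,1/\lambda\},\qquad H_t(x)=\tfrac12g(x)^Th_t(A)g(x),\qquad W_\eta(x)=\sup_{t\ge0}\{H_t(x)-\tfrac12t\eta^2\}.\tag{3.2}$$

Informally, $W_\eta$ is the function gap left after deleting a part of the gradient, of norm $\eta$, from the bottom of the spectrum. Taking $t=0$ and $t=1/L$, and using $h_t(\lambda)\le1/\lambda$, we obtain

$$\max\Big\{0,\frac{\|g(x)\|^2-\eta^2}{2L}\Big\}\le W_\eta(x)\le f(x)-f^*.\tag{3.3}$$

**Lemma 3.2.** *Under Assumption Q, let $z_0,\dots,z_\ell$ be $\ell\ge1$ steps of linear CG with $S_{\ell-1}\le\kappa^{-2}$. Put $D=f(z_0)-f(z_\ell)$. Then the following hold.*

(i) *For $0\le j<\ell$, we have $\ell-j\le\sqrt{2L(f(z_j)-f(z_\ell))}/\kappa$.*

(ii) *For every $\eta>0$, we have $W_\eta(z_\ell)\le W_\eta(z_0)-(1-2\eta^2/\kappa^2)D$.*

(iii) *If $G_\ell>0$ and $S_\ell>\kappa^{-2}$, then some convex combination $\bar z$ of $z_0,\dots,z_\ell$ has $\|g(\bar z)\|<\kappa$. Moreover, $W_\eta(z_\ell)\le D/(1-\kappa^2/\eta^2)$ for every $\eta>\kappa$.*

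*Proof.* (i) The point $z_{l+1}$ minimizes $f$ on a set containing $z_l-g(z_l)/L$. Hence $f(z_l)-f(z_{l+1})\ge G_l^2/(2L)$. By the Cauchy-Schwarz inequality,

$$(\ell-j)^2\le S_{\ell-1}\sum_{l=j}^{\ell-1}G_l^2\le\frac{2L(f(z_j)-f(z_\ell))}{\kappa^2}.$$

(ii) The formula for the directions gives

$$P_{j+1}(\lambda)=P_j(\lambda)-\alpha_j\lambda G_j^2\sum_{l\le j}G_l^{-2}P_l(\lambda).$$

Let $P=P_\ell$ and $\tau=-P'(0)$. Differentiating at zero and summing, we find

$$\tau=\sum_{j<\ell}\alpha_jG_j^2S_j\le\frac{2D}{\kappa^2}.\tag{3.4}$$

Write $P(\lambda)=\prod_j(1-\lambda/\theta_j)$, so that $\theta_j>0$ and $\tau=\sum_j1/\theta_j$. For $0\le\lambda\le1/\tau$ all factors lie in $[0,1]$, and so $P(\lambda)\ge1-\tau\lambda\ge0$. With $u_+=\max\{u,0\}$, it follows that $P(\lambda)^2\ge(1-2\tau\lambda)_+$ for all $\lambda\ge0$. Therefore

$$P(\lambda)^2(1-t\lambda)_+\ge(1-(t+2\tau)\lambda)_+.$$

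Since $1-\lambda h_t(\lambda)=(1-t\lambda)_+$, this says that

$$P(\lambda)^2h_t(\lambda)+\frac{1-P(\lambda)^2}{\lambda}\le h_{t+2\tau}(\lambda)\qquad(\lambda>0).\tag{3.5}$$

We also have $D=\frac12g(z_0)^TA^{-1}(I-P(A)^2)g(z_0)$. Thus (3.5) yields

$$H_t(z_\ell)+D\le H_{t+2\tau}(z_0)\le W_\eta(z_0)+\tfrac12t\eta^2+\tau\eta^2.$$

Subtract $\frac12t\eta^2$, take the supremum over $t$, and apply (3.4).

(iii) Put $\bar z=S_\ell^{-1}\sum_{j\le\ell}G_j^{-2}z_j$. Since $g$ is affine and the gradients are orthogonal, $\|g(\bar z)\|^2=1/S_\ell<\kappa^2$.

Because $g(z_\ell)$ is orthogonal to $z_j-z_\ell$, we have

$$\tfrac12(z_\ell-z_j)^TA(z_\ell-z_j)=f(z_j)-f(z_\ell)\le D.$$

By convexity, the same upper bound holds with $\bar z$ in place of $z_j$.

Now split $g(z_\ell)=g(\bar z)+A(z_\ell-\bar z)$. Use the triangle inequality for the seminorm defined by $h_t(A)$, with $h_t\le t$ on the first term and $h_t(\lambda)\le1/\lambda$ on the second. This gives

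$$2H_t(z_\ell)\le(\sqrt t\,\kappa+\sqrt{2D})^2\le t\eta^2+\frac{2D}{1-\kappa^2/\eta^2}.$$

The last step is $(u+v)^2\le u^2/\theta+v^2/(1-\theta)$ with $\theta=\kappa^2/\eta^2$. □

Parts (ii) and (iii) work together. By (ii), the potential at a level below $\kappa/\sqrt2$ bounds the total decrease of a stage. By (iii), one cycle with a small decrease makes the potential small at a level above $\kappa$. The next lemma bounds the cost of waiting for such a cycle.

**Lemma 3.3.** *Let $D_1,\dots,D_q>0$, $F_j=D_1+\dots+D_j$, and $r\ge1$. If $rD_j>F_j$ for all $j<q$, then*

$$\sum_{j=1}^q\sqrt{D_j}\le3\sqrt{rF_q}.$$

*Proof.* Put $F_0=0$. For $j<q$,

$$\sqrt{D_j}\le\sqrt r\,D_j/\sqrt{F_j}\le2\sqrt r\,(\sqrt{F_j}-\sqrt{F_{j-1}}).$$

Sum these inequalities and add $\sqrt{D_q}\le\sqrt{F_q}$. □

**Lemma 3.4.** *Under Assumption Q, suppose that pass $J$ starts at $x$. Put $w=W_\eta(x)$ with $\eta^2=2^{-J-1}\varepsilon^2$. The pass contains at most $C\,2^{J/2}\sqrt{Lw}/\varepsilon$ iterations, where $C$ is an absolute constant. If the pass is completed, then*

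$$2^{2^J}<8(J+1)Lw/\varepsilon^2.\tag{3.6}$$

*Proof.* Write $\kappa_i=\kappa_{J,i}$ and set

$$\eta_i^2=2^{\,i-J}\,\frac{2i+1}{2i+2}\,\varepsilon^2\qquad(0\le i\le J).$$

Then $\eta_0=\eta$, and

$$1-\frac{2\eta_{i-1}^2}{\kappa_i^2}=\frac1{4i^2},\qquad 1-\frac{\kappa_i^2}{\eta_i^2}=\frac1{(2i+1)^2}\ge\frac1{9i^2}.\tag{3.7}$$

Let $w_0=w$. If stage $i$ is completed, let $w_i$ be the value of $W_{\eta_i}$ at its end. Let $F^{(i)}$ be the total decrease in stage $i$, whether completed or not.

Sum Lemma 3.2(ii), with $\eta_{i-1}$, over the cycles of stage $i$. Since the potential is nonnegative,

$$F^{(i)}\le4i^2w_{i-1}.\tag{3.8}$$

If the stage is completed, its last cycle has decrease at most $F^{(i)}/r_i$. Lemma 3.2(iii) then gives

$$w_i\le\frac{9i^2F^{(i)}}{r_i}\le2^{-2^{i-1}}w_{i-1}.$$

By induction,

$$w_i\le2^{1-2^i}w.\tag{3.9}$$

From (2.1), (3.8), and (3.9), we get $r_iF^{(i)}\le288\,i^6w$. By Lemmas 3.2(i) and 3.3, the number of iterations in stage $i$ is at most

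$$\frac{3\sqrt{2Lr_iF^{(i)}}}{\kappa_i}\le\frac{72\,i^3\sqrt{Lw}}{\kappa_i}\le 89\,i^3\,2^{-i/2}\cdot\frac{2^{J/2}\sqrt{Lw}}{\varepsilon}.$$

The series $\sum_i i^32^{-i/2}$ converges, which proves the first assertion.

If the pass is completed, the gradient at its end has norm greater than $\varepsilon$. By (3.3),

$$w_J>\frac{\varepsilon^2-\eta_J^2}{2L}=\frac{\varepsilon^2}{4L(J+1)}.$$

Together with (3.9), this is (3.6). □

For the main theorem, let $\mu(\lambda)$ be the squared norm of the projection of $g_1$ onto the eigenvectors of $A$ with eigenvalue at most $\lambda$.

**Theorem 3.5.** *Under Assumption Q, the RPRP method reaches $\|g_k\|\le\varepsilon$ after $N$ iterations, where*

$$N\le C\sqrt{T\log(2+T)}\qquad\text{and}\qquad N\le C\sqrt{K\log(2+K)}\tag{3.10}$$

*with an absolute constant $C$. If, in addition, $\mu(\lambda)\le B^2(\lambda/L)^a$ for all $\lambda>0$, where $0<a<1$, then*

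$$N\le C_a\,(B/\varepsilon)^{1/a}\,\big(\log(2+B/\varepsilon)\big)^{1/(2a)},\tag{3.11}$$

*where $C_a$ depends only on $a$.*

*Proof.* *The bound in $T$.* By (3.3), $w\le\Delta$ in every pass. For $J\ge4$ we have $8(J+1)\le2^{2^{J-1}}$. By (3.6), a completed pass with $J\ge4$ therefore satisfies $2^{J-1}<\log_2T$. So the last pass entered has $2^J=O(\log(2+T))$. The costs $C2^{J/2}\sqrt T$ form a geometric series, and the first bound follows.

*The bound in $K$.* Let the first cycle have length $\ell$. Its threshold is $\kappa=\sqrt{2/3}\,\varepsilon$. Apply Lemma 3.2(i) with $j=\lfloor\ell/2\rfloor$, together with the classical bound on $f(z_j)-f^*$. This gives $(\ell-j)(2j+1)\le LR/\kappa$, and hence $\ell\le2\sqrt K$.

Suppose that this cycle is completed. The point $\bar z$ of Lemma 3.2(iii) satisfies $\|\bar z-x^*\|\le R$ and $f(z_\ell)\le f(\bar z)$. Therefore

$$f(z_\ell)-f^*\le\tfrac12g(\bar z)^T(\bar z-x^*)\le\tfrac12\varepsilon R.$$

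The hypothesis of Lemma 3.3 remains true when $D_1$ is deleted. The remaining cycles of pass 1 thus cost at most $3\sqrt{Lr_1\varepsilon R}/\kappa=O(\sqrt K)$ iterations. All later passes have $w\le\varepsilon R/2$, so the preceding argument applies to them with $K/2$ in place of $T$.

*The bound (3.11).* Let $\eta^2=2^{-J-1}\varepsilon^2$. Every threshold in the first $J$ passes has $\kappa^2\ge2\eta^2$. By Lemma 3.2(ii), the number $w$ of pass $J$ is at most $W_\eta(x_1)$.

Next, $H_t(x_1)=\frac12\int_0^t\mu(1/s)\,ds\le B^2L^{-a}t^{1-a}/(2(1-a))$. Maximizing over $t$ in (3.2) gives, for every $\eta>0$,

$$LW_\eta(x_1)\le\frac{a}{2(1-a)}\,\eta^2(B/\eta)^{2/a}.\tag{3.12}$$

By Lemma 3.4, pass $J$ costs $O(2^{J/(2a)}(B/\varepsilon)^{1/a})$ iterations. By (3.6) and (3.12), it can be completed only if $2^J=O(\log(2+B/\varepsilon))$. Here the constants depend only on $a$. Summing over the passes proves (3.11). □

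## 4. Extension to Nonquadratic Convex Functions

The proof above relies on a quadratic property: each CG step decreases $f$ at least as much as a steepest descent step. For a general convex function we insert the steepest descent step explicitly, and we form the other direction by Wolfe's least-norm update [19]. The resulting method is no longer of the form (1.2). Shortening its second line search also removes the logarithm.

Fix $0<\delta\le1/2$ and $\delta<\sigma<1$. In this section, put

$$\gamma_i=\frac1{4(i+1)^2},\qquad \kappa_i=\delta\varepsilon\,\frac{i+1}{i+2},\qquad \rho_i=\frac2{\delta\gamma_i}.$$

Note that $\kappa_{i-1}=(1-4\gamma_i)\kappa_i$ for $i\ge1$.

### 4.1. Two-Search Method

The method stops as soon as an iterate $x$ or $y$ has gradient norm at most $\varepsilon$.

*Step 1.* Put $x=x_1$, $p=g(x)$, and $i=1$.

*Step 2.* Put $y=x-\alpha g(x)$, where $\alpha$ satisfies the Wolfe conditions.

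*Step 3.* If $g(y)^Tp\le(1-\gamma_i)\|p\|^2$, put $x=y$. Otherwise put $x=y-tp$, where $t>0$ satisfies

$$f(y-tp)\le f(y)-(1-2\gamma_i)t\|p\|^2,\qquad g(y-tp)^Tp\le(1-\gamma_i)\|p\|^2.\tag{4.1}$$

*Step 4.* Replace $p$ by the point of least norm on the segment from $p$ to $g(x)$. If $\|p\|\ge\kappa_i$, return to Step 2.

*Step 5 (restart).* Put $p=g(x)$. Let $D$ and $F$ be the decreases in the current cycle and stage. If $\rho_iD\le F$, begin a new stage with $i$ increased by one. Return to Step 2.

A step satisfying (4.1) exists. Indeed, $f(y-tp)+(1-2\gamma_i)t\|p\|^2$ has negative derivative at $t=0$ and tends to $+\infty$, so its minimizer on $t\ge0$ will do. We call Steps 2–4 a *round*. A round contains at most two line searches.

**Theorem 4.1.** *Under Assumption H, the two-search method stops within $T/c_0$ rounds. If $f$ is also convex, it stops within $C\sqrt T$ rounds, where $C$ depends only on $\delta$ and $\sigma$.*

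*Proof.* The first assertion follows from (3.1) applied to Step 2. Now let $f$ be convex, and define

$$V_\eta(x)=\sup_u\{f(x)-f(u)-\eta\|x-u\|\}\in[0,f(x)-f^*].$$

Consider a cycle of $\ell$ rounds in stage $i$, with decrease $D$. Write $\gamma=\gamma_i$ and $\kappa=\kappa_i$. Let $z_j$ and $p_j$ be the values of $x$ and $p$ after $j$ rounds, and put $G_j=\|g(z_j)\|$. For $j<\ell$ we have $\kappa\le\|p_j\|\le G_j$.

*Length of a cycle.* For $1\le j<\ell$, put $v=p_{j-1}$, $M=\max\{\|v\|,G_j\}$, and $\omega=\gamma\|v\|^2/(4M^2)$. Since $g(z_j)^Tv\le(1-\gamma)\|v\|^2$,

$$\|p_j\|^2\le\|v+\omega(g(z_j)-v)\|^2\le\|v\|^2\Big(1-\frac{\gamma^2\|v\|^2}{4M^2}\Big).$$

Also $\|p_j\|\le\min\{\|v\|,G_j\}=\|v\|G_j/M$. These two inequalities give

$$\|p_j\|^{-2}-\|p_{j-1}\|^{-2}\ge\frac{\gamma^2}{4G_j^2}.$$

Since $\|p_0\|=G_0$, summation gives $\sum_{j<\ell}G_j^{-2}\le4/(\gamma\kappa)^2$. By (3.1), $\sum_{j<\ell}G_j^2\le LD/c_0$. The Cauchy-Schwarz inequality yields

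$$\ell\le\frac{2\sqrt{LD/c_0}}{\gamma\kappa}.\tag{4.2}$$

*Decrease in a stage.* Consider any step from $z$ to $z+s$ in Step 2 or Step 3, with the current $p$. Its decrease $e=f(z)-f(z+s)$ satisfies

$$e\ge(1-2\gamma)\kappa\|s\|,\qquad e\ge\delta\|p\|\,\|s\|.\tag{4.3}$$

In Step 2 this follows from $e\ge\delta\|g(z)\|\,\|s\|$, because $\delta\|g(z)\|>\kappa$ and $\|g(z)\|\ge\|p\|$. In Step 3 it follows from (4.1), because $1-2\gamma\ge\delta$.

Take $\eta=\kappa_{i-1}=(1-4\gamma)\kappa$. By the triangle inequality and (4.3),

$$V_\eta(z+s)\le V_\eta(z)-e+\eta\|s\|\le V_\eta(z)-2\gamma e.$$

Let $v_{i-1}$ be the value of $V_{\kappa_{i-1}}$ at the start of stage $i$. The total decrease of the stage then satisfies

$$F^{(i)}\le v_{i-1}/(2\gamma_i).\tag{4.4}$$

*End of a cycle.* Throughout the cycle, the current point $z$ and the current vector $p$ satisfy

$$f(u)\ge f(z)+p^T(u-z)-\frac{f(z_0)-f(z)}{\delta}\qquad\text{for all }u.\tag{4.5}$$

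Initially this is the gradient inequality for a convex function. A step preserves it because $p^Ts\ge-e/\delta$ by (4.3). Step 4 preserves it because that step takes a convex combination of (4.5) with the gradient inequality at $z$.

At a restart we have $\|p\|<\kappa$, so (4.5) gives $V_\kappa(z_\ell)\le D/\delta$.

*Summation.* If stage $i$ is completed, then $v_i\le F^{(i)}/(\delta\rho_i)\le v_{i-1}/4$ by (4.4). Hence $v_{i-1}\le4^{1-i}\Delta$. By (4.2), (4.4), and Lemma 3.3, the number of rounds in stage $i$ is at most

$$\frac{6\sqrt{L\rho_iF^{(i)}/c_0}}{\gamma_i\kappa_i}\le\frac{6\sqrt{Lv_{i-1}/(c_0\delta)}}{\gamma_i^2\kappa_i}=O\big((i+1)^42^{-i}\sqrt T\big).$$

The sum over $i$ is $O(\sqrt T)$. □

The order $\sqrt T$ is already known for other methods [15, 16]. Theorem 4.1 shows that restarts also achieve it beyond quadratics, without regularization or an estimate of $L$. The theorem counts line searches and does not count the evaluations inside them.

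## 5. Comparison with Other Methods

Call a restart test *local* if it is deterministic and has the following two properties.

* Its decision depends only on the dimension and on the gradients, directions, stepsizes, and decreases of $f$ in the current cycle.
* Its decision is unchanged when these vectors are transformed by $cQ$ and the decreases are multiplied by $c^2$, for any $c>0$ and orthogonal $Q$.

Examples are no restart, periodic restart, Powell's test, angle tests, and the MPRP test. The RPRP test is not local, because it uses the scale $\varepsilon$ and remembers earlier cycles.

Under Assumption Q, every iteration of restarted CG decreases $f$ by at least $\varepsilon^2/(2L)$. Any restart rule therefore needs at most $2T$ iterations. Part (i) below shows that no local test improves this order; it extends the unrestarted example of [11]. Part (ii) is the known lower bound [12, 13], which follows from the same matrix.

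**Theorem 5.1.** *Let $N\ge1$.*

(i) *For each local test, there are a strictly convex quadratic on $R^{N+1}$, a starting point, and a tolerance with $T\le18N$ and $K\le17N^{3/2}$, such that CG with that test and exact line search needs more than $N$ iterations.*

(ii) *There is such a problem with $T\le20N^2$ and $K\le18N^2$ on which every method with $x_{k+1}\in x_1+\operatorname{span}\{g_1,\dots,g_k\}$ needs more than $N$ iterations.*

*Proof.* Number the coordinates $0,\dots,N$. For $1\le s\le N$, define $A_s$ by

$$u^TA_su=\sum_{j=0}^{s-1}(u_j-u_{j+1})^2+\frac{u_0^2+u_s^2}{N}+\sum_{j>s}u_j^2.$$

This matrix is positive definite and has norm at most $L=4$. Take $f(u)=\frac12u^TA_su-u_0$ and $x_1=0$. Since $f(u)\ge u_0^2/(2N)-u_0$, we have $\Delta\le N/2$.

The minimizer vanishes beyond coordinate $s$. Its coordinates $0,\dots,s$ are affine in the index, with $u_0=(1+s/N)u_s$ and $u_0+u_s=N$. Hence they lie in $[0,N]$, and $R\le N\sqrt{N+1}$.

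For $0\le j\le s$, the $j$th unrestarted CG iterate minimizes $f$ on $\operatorname{span}\{e_0,\dots,e_{j-1}\}$. Substitution gives

$$z_j=c_j\sum_{l<j}(j-l)e_l,\qquad g(z_j)=-c_je_j,\qquad c_j=\frac1{1+j/N}\ge e^{-j/N}.\tag{5.1}$$

In particular, all data up to $z_j$ are the same for every $s\ge j$.

(i) Let $s$ be the first $j\le N$ at which the test fires on the data (5.1). If there is none, let $s=N$. Run the method with $A_s$.

Let $Q$ exchange $e_j$ and $e_{s-j}$ for $0\le j\le s$ and fix the other coordinates. Then $Q$ commutes with $A_s$, and $g(z_s)=c_sQg(z_0)$. After a restart at $z_s$, the data of the second cycle are those of the first transformed by $c_sQ$. The test therefore fires again after exactly $s$ steps, and this repeats.

After $k=qs+j\le N$ iterations, with $0\le j<s$, the gradient norm is

$$c_s^qc_j\ge e^{-k/N}>1/3.$$

Take $\varepsilon=1/3$. The stated bounds on $T$ and $K$ follow.

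(ii) Take $s=N$. Since $A_N$ is tridiagonal, $x_1,\dots,x_{N+1}$ lie in $\operatorname{span}\{e_0,\dots,e_{N-1}\}$, which is the affine hull of $z_0,\dots,z_N$. Each of their gradients has the form $-\sum_j\omega_jc_je_j$ with $\sum_j\omega_j=1$. Since $c_j\ge1/2$, its squared norm is at least $1/(4(N+1))$. Take $\varepsilon^2=1/(5(N+1))$. □

Unrestarted CG can even be slower than steepest descent by a power of $\varepsilon$. The next example uses a power-law spectrum, a model studied for function values in [22].

**Example 5.2.** Let $1/2<a<1$ and $A=\operatorname{diag}(1/n,2/n,\dots,1)$. Choose $x_1$ so that the $j$th component of $g_1$ has square $(j/n)^a-((j-1)/n)^a$. Then $L=1$ and $\mu(\lambda)\le\lambda^a$. All line searches are exact.

*Unrestarted CG.* As $n\to\infty$, the moments of $\mu$ converge to those of $a\lambda^{a-1}d\lambda$ on $[0,1]$. The polynomials $P_j$ therefore converge to normalized Jacobi polynomials. The standard formulas for their norms and endpoint values [23, Chapter IV] give

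$$G_j^2\longrightarrow\frac{a}{2j+a}\binom{j+a-1}{j}^{-2}\asymp(j+1)^{1-2a}.$$

For $n$ large enough, depending on $\varepsilon$, unrestarted CG thus needs $\Omega(\varepsilon^{-2/(2a-1)})$ iterations.

*MPRP.* This method is steepest descent here. Apply Lemma 3.2(ii) with $\ell=1$, $\kappa=\varepsilon$, and $\eta=\varepsilon/2$. Each step reduces $W_\eta$ by at least $\varepsilon^2/4$. By (3.12), the method needs $O(\varepsilon^{-2/a})$ iterations, uniformly in $n$.

*RPRP.* The bound (3.11) applies, also uniformly in $n$.

For $a=3/4$ and small $\varepsilon$, the results are as follows.

| Method | Iterations |
|---|---|
| PRP, VPRP, CG-DESCENT, DL$^+$ without restarts ($n$ large) | $\Omega(\varepsilon^{-4})$ |
| MPRP | $O(\varepsilon^{-8/3})$ |
| RPRP | $O(\varepsilon^{-4/3}\log^{2/3}(1/\varepsilon))$ |

The exponent $3/4$ is suggested by the BV problem. Its Hessian is close to a multiple of the squared second-difference matrix, and its initial gradient is concentrated at the two end points. This connection is only heuristic, since the runs in [8] used an inexact line search on a function that is not exactly quadratic.

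## 6. Conclusions

On strictly convex quadratics with exact line search, the choice of restart times alone reduces the worst-case cost of the gradient test from order $T$ to $O(\sqrt{T\log T})$. No local restart test gives any improvement in order. The same method converges under the Wolfe line search for nonconvex functions satisfying Assumption H. With an additional steepest descent step and a modified line search, the restart principle gives the order $\sqrt T$ on all convex functions satisfying that assumption.

We have not decided whether the factor $\sqrt{\log T}$ is necessary for restarted CG with exact line search. The constants in our bounds are large and have not been optimized, and we report no numerical experiments.
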